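# A Slightly Noisy Expert Is All You Need: Tight Regret Bounds for Hybrid Learning from Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the demonstrations of an unverified expert can reduce online regret. The environment is a linear bandit on an arbitrary convex body in $\mathbb R^d$, with $N_0$ offline samples and $N_1$ online rounds. The agent must keep the minimax regret $\tilde O(d\sqrt{N_1})$ on every dataset. We give an algorithm that does so and that, when the data come from a Boltzmann policy with unknown inverse temperature $k<\infty$, has regret
$$\tilde O\left(\frac{dN_1}{\sqrt{k^2N_0+N_1}}+\frac{d\sqrt{N_1}}{N_0}+\sqrt{N_1}\right).$$
All three terms are necessary when $N_0$ is below $N_1$ by a polylogarithmic factor. Hence $d$ demonstrations can remove the dimension from the regret, in a regime where coverage-based bounds give no gain. In contrast, if the expert is exactly optimal, no number of demonstrations improves on $d\sqrt{N_1}$ in the worst case. The main tool is a statistical theorem: from only polylogarithmically many samples, the $d$-dimensional parameter of a Boltzmann distribution on any convex body can be estimated at the Cramér–Rao rate, up to logarithms, in every norm.

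## 1 Introduction

An online learner pays for exploration, and an offline learner depends on the quality of its data. Hybrid learning gives the agent both resources. Its theory usually values an offline dataset by coverage: $N_0$ logged samples replace $N_0/\mathtt C$ online ones, where $\mathtt C\ge1$ is a concentrability coefficient. In linear bandits, Huang et al. (2025) obtain regret $\tilde O(dN_1/\sqrt{N_0/\mathtt C+N_1})$ in this way. By this measure, a dataset with $N_0\le N_1$ is worth at most a constant factor.

Huang et al. also point out a separation between two objectives. Data from an optimal policy are ideal for the sub-optimality gap, yet their Remark 3.2 argues that such data should not reduce regret. The agent does not know that the expert is optimal and must perform well if it is not, so it must still rule out every better policy. Their experiments with Boltzmann behavior policies show this effect for warm-started UCB.

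The argument presumes that checking an expert costs as much as learning without one. Their lower bound is two-dimensional and cannot tell these costs apart. This leaves a basic question open:

*Can expert data reduce the regret of an agent that must remain minimax optimal when the data are not from an expert?*

If they can, a second question follows:

*Which expert is most useful, and how many demonstrations are needed?*

We answer both for linear bandits on general convex action sets. Table 1 summarizes the results.

- **Noisy experts help.** One algorithm, which does not know $k$, is minimax optimal on every dataset and attains the bound in the abstract on Boltzmann data. With $N_0=d$ and $\sqrt{dN_1}\le k<\infty$, its regret is $\tilde O(\sqrt{N_1})$. It never reads the logged rewards.
- **Perfect experts do not.** There is an action set on which every minimax optimal algorithm has regret $\tilde\Omega(d\sqrt{N_1})$, however many optimal demonstrations it receives. So the claim of Huang et al. is true in the worst case at $k=\infty$, and it fails at every large finite $k$.
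- **The rate is tight.** We prove a matching lower bound for each term, including the $1/N_0$ decay.
- **Efficient estimation is possible far below the dimension.** The speed-up begins at $N_0\ll d$, where the usual local analysis of exponential families does not apply. We use isoperimetry of log-concave measures to show that a classical unbiased estimator is already nearly efficient there.

**Table 1.** Rates for algorithms with worst-case regret $\tilde O(d\sqrt{N_1})$, with logarithms omitted. Our rows are both upper and lower bounds, in the worst case over action sets and in the ranges of Section 5.

| Result | Offline data | Sub-optimality gap | Regret |
|---|---|---|---|
| Huang et al. (2025) | any policy, $\mathtt C\ge1$ | $\frac{d}{\sqrt{N_0/\mathtt C+N_1}}$ | $\frac{dN_1}{\sqrt{N_0/\mathtt C+N_1}}$ |
| Cutkosky et al. (2022), Euclidean ball only | optimal action | – | $\sqrt{N_1}$ |
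| Corollary 4.1 and Theorem 5.2 | Boltzmann, $k<\infty$ | $\frac{d}{\sqrt{k^2N_0+N_1}}$ | $\frac{dN_1}{\sqrt{k^2N_0+N_1}}+\frac{d\sqrt{N_1}}{N_0}+\sqrt{N_1}$ |
| Theorem 5.1 | optimal, $k=\infty$ | $0$ | $d\sqrt{N_1}$ |

## 2 Problem Formulation

**Notations.** We write $|x|$ for the Euclidean norm, $\|x\|_J=\sqrt{x^\top Jx}$, and $G\sim N(0,I_d)$. The letters $c,C$ denote absolute constants that may change from line to line. For a failure probability $\delta$, let $\ell=\lceil C_0\log(2dN_0N_1/\delta)\rceil$, where the absolute constant $C_0$ is chosen last and is sufficiently large. The notation $\tilde O$ hides powers of $\ell$, and nothing that depends on $k$ or on the action set.

### 2.1 Preliminaries

**Linear Bandits.** The action set $\mathcal A\subset\mathbb R^d$ is a known convex body, that is, a compact convex set with nonempty interior. The mean reward $r(a)=r_0+\langle\theta,a\rangle$ is unknown and lies in $[0,1]$ on $\mathcal A$. Playing $a$ returns $r(a)$ plus independent, centered, 1-sub-Gaussian noise. Fix an optimal action $a^*$ and let $\Delta(a)=r(a^*)-r(a)$.

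For a convex body $\mathcal K\subset\mathcal A$, define the norm $\|z\|_{\mathcal K}=\max_{a,a'\in\mathcal K}\langle z,a-a'\rangle$.

We use the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1). Every compact spanning set $\mathcal W\subset\mathbb R^d$ carries a distribution $\lambda$, called an *optimal design*, such that for all $z$,
$$\max_{x\in\mathcal W}\langle z,x\rangle^2\le d\,\mathbb E_{x\sim\lambda}\langle z,x\rangle^2 .$$

**Boltzmann Experts.** For $0<k<\infty$, the policy $\rho_k$ has density proportional to $e^{kr(a)}$ on $\mathcal A$. It loses at most $d/k$ per round on average (Kalai and Vempala, 2006). The policy $\rho_\infty$ plays $a^*$.

### 2.2 Hybrid Learning

The agent receives a dataset $\mathcal D_0$ of $N_0$ actions and their noisy rewards. It then plays $a_1,\dots,a_{N_1}$ and outputs an action $\hat a$. The two objectives are
$$\text{Sub-opt}(\hat a)=\Delta(\hat a),\qquad \text{Regret}(N_1)=\sum_{t=1}^{N_1}\Delta(a_t).$$
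We say that $\mathcal D_0$ *comes from* $\rho_k$ if its actions are i.i.d. from $\rho_k$. The agent is never told that this is so.

**Definition 2.1 (Safety).** An algorithm is *$R$-safe* if its expected regret is at most $R$ for every environment and every fixed sequence of $N_0$ logged actions.

For example, LinUCB is $\tilde O(d\sqrt{N_1})$-safe (Abbasi-Yadkori et al., 2011). Pure imitation is not $o(N_1)$-safe.

## 3 A Hybrid Learning Framework

The algorithm turns the logged actions into a forecast of $\theta$ and then audits that forecast online. An audit that succeeds is much cheaper than estimating $\theta$.

### 3.1 Algorithm Design

**Oracle Algorithm.** Let $q_n$ be the $n$-fold convolution of the indicator function of $\mathcal A$. One call to the oracle $\mathtt{Alg}$ consumes $(2\ell+1)n$ unused logged actions and returns a pair $(\hat v,\hat J)$.

- The *forecast* is $\hat v=-\nabla\log q_n(S)$, where $S$ is the sum of the first $n$ actions.
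- The other actions form $\ell$ groups of size $2n$. For a group with sum $\bar S$, let $s$ have density proportional to $q_n(s)q_n(\bar S-s)$, and put $\hat\Sigma=\frac1{2n}\mathbb E_s[(2s-\bar S)(2s-\bar S)^\top]$. The *uncertainty matrix* $\hat J$ is the average of $\hat\Sigma^{-1}$ over the groups.

If any of these quantities is undefined, the oracle returns $(0,I)$.

**Two Measurements.** Let $\mathcal K\subset\mathcal A$ be a convex body and $\mathcal W=\mathcal K-\mathcal K$. Both routines play only in $\mathcal K$.

- To *measure* $x=a-a'\in\mathcal W$ to accuracy $\eta$, play each of $a,a'$ for $\lceil C\ell/\eta^2\rceil$ rounds and subtract the average rewards.
- For a finite set $\mathcal N\subset\mathcal W$, the routine $\mathtt{Fit}(\mathcal N,\eta)$ takes an optimal design on $\{(1,a):a\in\mathcal K\}$, with second-moment matrix $Q$. It plays $\lceil Cd(\log|\mathcal N|+\ell)/\eta^2\rceil$ independent draws $a_t$ from the design and observes rewards $y_t$. It returns the last $d$ coordinates of the average of $y_tQ^{-1}(1,a_t)$.

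**The Audit.** $\mathtt{Audit}(\mathcal K,\varepsilon,\hat v,\hat J,L)$ uses the parameters
$$\gamma=\frac{\varepsilon}{16\sqrt d},\qquad \zeta=\frac{\gamma}{\ell^2},\qquad b_s=2^{s-1}\gamma\quad(0\le s\le\bar s),$$
where $\bar s$ is the least integer with $2^{\bar s}\gamma>3\varepsilon$.

1. Choose $\mathcal N\subset\mathcal W$ with $|\mathcal N|\le2^L$ to minimize the radius $t$ at which it covers $\mathcal W$ in $\|\cdot\|_{\hat J}$. Let $\lambda$ be an optimal design on $\mathcal W'=\{x\in\mathcal W:\|x\|_{\hat J}\le t\}$.
2. Compute $\tilde\theta=\mathtt{Fit}(\mathcal N,\varepsilon/32)$.
3. For each level $s$, draw $2\ell^24^s$ points from $\lambda$ and measure each to accuracy $b_s/4$.
4. The *candidates* are $\theta'=i\zeta\,\hat v/\|\hat v\|_{\mathcal K}$ for integers $0\le i\le2\varepsilon/\zeta$, with $0/0=0$. A candidate *passes* if $|\langle\theta'-\tilde\theta,y\rangle|\le\varepsilon/16$ for all $y\in\mathcal N$, and $\langle\theta',x\rangle$ is within $b_s/2$ of the measurement for every point $x$ drawn at every level $s$. Return a passing candidate, or fail if there is none.

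Step 2 checks a net of the action differences exhaustively. What remains is short in the forecast's own uncertainty norm, so Step 3 can check it by sampling. The grid in Step 4 handles the unknown scale $k$.

> **Algorithm 1** (input: $\mathcal D_0$, $N_1$, and a budget $R\in[d\sqrt{N_1},N_1]$)
>
> Set $\mathcal K_0=\mathcal A$, $\varepsilon_j=2^{-j}$ and $n=2\lfloor N_0/(6\ell^3)\rfloor$.
>
> **For** $j=0,1,\dots$ while $\varepsilon_j>R/N_1$ and rounds remain:
>
> 1. Call $\mathtt{Alg}$ $\ell$ times.
> 2. For $L=1,2,4,\dots$ with $L\le d$, run $\mathtt{Audit}(\mathcal K_j,\varepsilon_j,\hat v,\hat J,L)$ on each of the $\ell$ outputs. Stop at the first success and call its result $\theta_j$.
> 3. If every audit fails, set $\theta_j=\mathtt{Fit}(\mathcal N,\varepsilon_j/8)$. Here $\mathcal N\subset\mathcal W=\mathcal K_j-\mathcal K_j$ is a net with $\mathcal W\subset\mathcal N+\frac12\mathcal W$ and $|\mathcal N|\le5^d$.
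> 4. Set $\mathcal K_{j+1}=\{a\in\mathcal K_j:\max_{a'\in\mathcal K_j}\langle\theta_j,a'-a\rangle\le\varepsilon_j/4\}$.
>
> Let $\mathcal K$ be the last set constructed, and obtain new forecasts $\hat v_1,\dots,\hat v_\ell$ from $\mathtt{Alg}$. **Output**
> $$\hat a\in\arg\min_{a\in\mathcal K}\ \max_{a'\in\mathcal K}\ \operatorname{median}_i\langle\hat v_i,a'-a\rangle$$
> and play it in all remaining rounds.

There are fewer than $\ell$ phases, so the dataset suffices for all oracle calls. If $N_0<\ell^{11}$, the algorithm ignores $\mathcal D_0$: it always uses line 3 and outputs any point of $\mathcal K$.

### 3.2 Theoretical Analysis

We begin with the oracle. For Boltzmann data, its target is $v=k\theta$.

**Theorem 3.1 (Estimation from polylogarithmically many samples).** Let the logged actions be i.i.d. with density proportional to $e^{\langle v,a\rangle}$ on $\mathcal A$, and let $\Sigma$ be their covariance. The following holds with $\kappa=C\ell$.

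(a) If $\ell^5\le n\le N_0$, then for every seminorm $\|\cdot\|$,
$$\mathbb E\|\hat v-v\|\le\frac{\kappa}{\sqrt n}\,\mathbb E\|\Sigma^{-1/2}G\|,\qquad\text{and}\qquad \mathbb E(\hat v-v)(\hat v-v)^\top\preceq\frac{\kappa^2}{n}\Sigma^{-1}.$$

(b) If also $n$ is even and $n\ge2\ell^5$, then with probability at least $0.89$,
$$\tfrac14I\preceq\Sigma^{1/2}\hat J\Sigma^{1/2}\preceq2I+B$$
for some $B\succeq0$ with $\operatorname{tr}B\le Cd\ell^3/n$.

The Cramér–Rao bound for this family is $\Sigma^{-1}/n$. Part (a) attains it up to logarithms, uniformly over $\mathcal A$ and $v$.

**Theorem 3.2 (Sub-optimality gap).** For every sequence of logged actions, Algorithm 1 has $\text{Sub-opt}(\hat a)=\tilde O(R/N_1)$ with probability at least $1-\delta$. If $\mathcal D_0$ comes from $\rho_k$ with $k<\infty$ and $N_0\ge\ell^{11}$, then with probability at least $1-\delta$ it also has
$$\text{Sub-opt}(\hat a)=\tilde O\left(\frac d{k\sqrt{N_0}}\right).$$

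**Theorem 3.3 (Regret).** For every sequence of logged actions, Algorithm 1 has regret $\tilde O(R)$ with probability at least $1-\delta$. In particular, it is $\tilde O(R)$-safe when $\delta=1/N_1$. If $\mathcal D_0$ comes from $\rho_k$ with $k<\infty$ and $N_0\ge\ell^{11}$, then with probability at least $1-\delta$ it also has
$$\text{Regret}(N_1)=\tilde O\left(\frac{dN_1}{k\sqrt{N_0}}+\frac{dN_1}{R}\Big(1+\frac d{N_0}\Big)\right).$$

**Remark 3.1.** The first term is the cost of playing $\hat a$. The second is the cost of verification, and it has no counterpart in Theorem 3.2. It quantifies the separation between the two objectives.

## 4 Examples

### 4.1 Minimax Optimal Linear Bandits

**Corollary 4.1.** Let $N_1\ge d^2$, $R=d\sqrt{N_1}$ and $\delta=1/N_1$. Algorithm 1 is $\tilde O(d\sqrt{N_1})$-safe. If $\mathcal D_0$ comes from $\rho_k$ with $k<\infty$ and $N_0\ge1$, its expected regret is
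$$\tilde O\left(\frac{dN_1}{\sqrt{k^2N_0+N_1}}+\frac{d\sqrt{N_1}}{N_0}+\sqrt{N_1}\right).$$
If also $N_0\ge\ell^{11}$, its sub-optimality gap is $\tilde O(d/\sqrt{k^2N_0+N_1})$ with probability at least $1-\delta$.

**Remark 4.1.** The terms have separate meanings.

- The first has the form of the coverage bound with $\mathtt C=1/k^2$, which can be far below one. A demonstrated action is worth $k^2$ reward observations.
- For large $k$, the second term dominates while $N_0\le d$. In this range $N_0$ demonstrations divide the regret by $N_0$, however long the horizon.
- The third is the cost of checking a forecast that is exactly right.

### 4.2 Constrained Linear Control

Consider an MDP with horizon $H$, a fixed initial state, actions in $\mathbb R^m$, known dynamics $x_{h+1}=A_hx_h+B_ha_h$, and known convex constraints on $(x_h,a_h)$. Assume that the feasible action sequences form a convex body in $\mathbb R^{mH}$. The rewards $r_h$ are unknown and affine. The return of an episode has mean in $[0,1]$ and 1-sub-Gaussian noise.

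The *maximum-entropy expert* (Ziebart et al., 2008) plays with density $e^{k(Q_h(x,a)-V_h(x))}$, where
$$Q_h(x,a)=r_h(x,a)+V_{h+1}(A_hx+B_ha),\qquad V_h(x)=\tfrac1k\log\int e^{kQ_h(x,a)}\,da,$$
the integral is over feasible actions, and $V_{H+1}=0$.

**Corollary 4.2.** Let $N_1\ge(mH)^2$. There is an $\tilde O(mH\sqrt{N_1})$-safe algorithm whose expected regret is $\tilde O(\sqrt{N_1})$ when it is given $N_0\ge mH$ trajectories of this expert with $\sqrt{mHN_1}\le k<\infty$.

## 5 Lower Bounds

In this section the noise is $N(0,1)$, $d\ge C$, and $d\sqrt{N_1}\le R\le cN_1$. The algorithm may know $k$. The action set may depend on the parameters, but not on the algorithm.

**Theorem 5.1 (Perfect experts).** There is a convex body $\mathcal A\subset\mathbb R^d$ with the following property. For every $N_0$ and every $R$-safe algorithm, there is an environment in which, on data from $\rho_\infty$,
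$$\mathbb E\,\text{Regret}(N_1)\ge c\,d^2N_1/R .$$

**Theorem 5.2 (Boltzmann experts).** Let $0<k<\infty$ and $1\le N_0\le c(dN_1/R)^2$. There is a convex body $\mathcal A\subset\mathbb R^d$ such that every $R$-safe algorithm has, in some environment and on data from $\rho_k$,
$$\mathbb E\,\text{Regret}(N_1)\ge\frac c{\log d}\left(\frac{dN_1}{\sqrt{k^2N_0+N_1}}+\frac{dN_1}{R}\Big(1+\frac d{N_0}\Big)\right).$$
On the cube, every algorithm has expected sub-optimality gap at least $cd/\sqrt{k^2N_0+N_1}$ in some environment.

For $R=\tilde O(d\sqrt{N_1})$, these are the lower bounds in Table 1. Theorem 5.2 also matches Theorem 3.3 for larger $R$ whenever $k^2N_0\ge N_1$.

*Proof sketch.* We attach $e^L$ random spikes to a thin round cone. They have negligible volume, so a Boltzmann expert almost never visits them. We choose a prior under which the posterior given the demonstrations is nearly Gaussian. If $L\lesssim d/N_0$, the apex of the cone is optimal for a typical posterior draw. If the Gaussian fluctuation is replaced by a random spike direction, that spike beats the apex. A safe algorithm must tell these cases apart, which takes $\Omega(L)$ nats. With gaps of order $\varepsilon=R/N_1$, each nat costs $\Omega(d/\varepsilon)$ regret. A perfect expert always plays the apex and reveals nothing more, so there we may take $L\asymp d$.

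## 6 Conclusion

For a safe agent, the value of a dataset is not determined by its coverage. An optimal expert shows only which action is best, and confirming that claim can cost as much as learning from scratch. The small deviations of a Boltzmann expert also show how much worse the other actions are. That richer claim can be checked up to $d$ times more cheaply.

Our results are statistical. We do not claim computational efficiency, we have not optimized the logarithms, and we report no experiments. The upper bounds rely on convexity and on Lebesgue measure as the expert's reference measure, and stochastic transitions remain open. The lower bound on the term $d^2N_1/(RN_0)$ uses safety for every sequence of logged actions. If safety is required only for i.i.d. logs, all our other bounds stand, but that term might be improvable.

## A Related Works

**Hybrid RL.** Li et al. (2023), Wagenmaker and Pacchiano (2023), Huang et al. (2025) and Zhang and Sinclair (2026) measure the benefit of offline data by coverage. Wagenmaker and Pacchiano also study policy verification, with bounds similar to their learning bounds. Our gain comes from which actions were logged, rather than from their logged outcomes.

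**Hybrid Bandits.** Shivaswamy and Joachims (2012), Cheung and Lyu (2024) and Chandak et al. (2026b) bound regret in terms of the offline design. Sentenac et al. (2025) and Chandak et al. (2026a) also control regret against an offline reference. Hao et al. (2023) use the likelihood of a Boltzmann expert's actions in Thompson sampling. Their guarantee is Bayesian and assumes that the expert model is correct. It improves as the expert becomes perfect, which Theorem 5.1 rules out in general for safe algorithms.

**Untrusted Hints.** The closest work is Cutkosky et al. (2022). On the Euclidean ball with $|\theta|=\Theta(1)$, they obtain regret $\tilde O(\sqrt{N_1})$ from an optimal action hint while keeping $\tilde O(d\sqrt{N_1})$ in the worst case. On the ball, the optimal action reveals the direction of $\theta$. Theorem 5.1 shows that their result cannot extend to all convex bodies, and Corollary 4.1 shows that Boltzmann demonstrations restore it. A lower bound of order $dN_1/R$ appears in their work and in Lattimore (2015). Appendix D.3 adapts that argument.

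**Techniques.**

- The outer loop is phased elimination (Lattimore and Szepesvári, 2020).
- Step 3 of the audit is Levin's work-investment strategy (Goldreich, 2014).
- The unbiasedness of $\hat v$ is classical (Hudson, 1978).
- Artstein et al. (2004), Johnson and Barron (2004), Nourdin et al. (2014) and Courtade et al. (2019) control Fisher information through Poincaré inequalities or Stein kernels. Our block iteration is in this tradition.
- Lemma B.2 combines Gaussian localization (Eldan, 2013) with the Stein kernel of Chatterjee (2009).
- Lemma D.1 is a soft-covering argument (Han and Verdú, 1993), made uniform over adaptive algorithms.

## B Missing Proofs of Main Results

### B.1 Tools

In (F1)–(F3), $X\in\mathbb R^d$ has a log-concave density $p$ and is *isotropic*, meaning that it has mean $0$ and covariance $I$.

- **(F1)** (Klartag, 2023.) $\operatorname{Var}g(X)\le\psi\,\mathbb E|\nabla g(X)|^2$ for locally Lipschitz $g$, where $\psi=C\log(2d)$. We may assume $1\le\psi\le\ell$.
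- **(F2)** (Milman, 2015, for the $L_d$-centroid body.) The norm $\|u\|_Z=(\mathbb E|\langle u,X\rangle|^d)^{1/d}$ satisfies $\mathbb E\|G\|_Z\le Cd\log^2(2d)$.
- **(F3)** (Lovász and Vempala, 2007, Theorem 5.14.) $p(y)\ge e^{-Cd}\sup p$ whenever $|y|\le c$.
- **(F4)** (Caffarelli, 2000.) A probability density equal to $e^{-|x|^2/(2\psi)}$ times a log-concave function is the density of $T(G)$ for some $\sqrt\psi$-Lipschitz map $T$.
- **(F5)** (Bobkov et al., 2014.) If three independent real variables have densities of total variation $\beta_1,\beta_2,\beta_3$, their sum has Fisher information at most $C(\beta_1\beta_2+\beta_1\beta_3+\beta_2\beta_3)$.
- **(F6)** (Talagrand; Vershynin, 2018, Section 8.6.) Call $Y$ $\sigma$-sub-Gaussian if $\mathbb Ee^{\langle u,Y\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$. Then $\mathbb E\|Y\|\le C\sigma\,\mathbb E\|G\|$ for every seminorm.
- **(F7)** (Sudakov; Vershynin, 2018, Section 7.4.) A set $\mathcal W$ of Gaussian width $w=\mathbb E\sup_{x\in\mathcal W}\langle G,x\rangle$ splits into at most $\exp(Cw^2/t^2)$ pieces of Euclidean diameter at most $t$.
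- **(F8)** (Tropp, 2012.) The average of $M$ i.i.d. centered $d\times d$ matrices of norm at most $b$ has expected squared norm at most $Cb^2\log(2d)/M$. The average of $\ell$ i.i.d. matrices between $0$ and $I$ with mean $\succeq I/2$ is $\succeq I/4$ with probability at least $1-de^{-\ell/16}$.

### B.2 Proof of Theorem 3.1

The estimators are affinely equivariant, so we may assume that the actions $X_1,X_2,\dots$ are isotropic. Their density $p$ is log-concave.

The sum $S_n=X_1+\dots+X_n$ has density $p_n(s)\propto q_n(s)e^{\langle v,s\rangle}$. Hence the estimation error is exactly the score of the sum:
$$\hat v-v=\xi_n:=-\nabla\log p_n(S_n).$$
For $n\ge2$, the density $p_n$ is Lipschitz and compactly supported. Integration by parts gives
$$\mathbb E[\xi_nf(S_n)]=\mathbb E\nabla f(S_n)\qquad\text{for all } f\in C^1.\tag{1}$$
This identity determines $\xi_n$ among integrable functions of $S_n$. We first bound $\xi_3$ crudely, and then contract the bound geometrically by adding blocks of summands.

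**Lemma B.1.** $\mathbb E|\xi_3|^2\le Cd^3$.

*Proof.* Fix a unit vector $u$. For $|y|\le c$ and $0<t<1$, log-concavity and (F3) give $p((1-t)x+ty)\ge e^{-Cdt}p(x)$. So $(1-t)X+ty$ has density at most $(1-t)^{-d}e^{Cdt}p$. For small $t$, its law is therefore within $O(dt)$ of the law of $X$ in total variation.

Apply this with $y=0$ and $y=cu$, and rescale. We get $\|p(\cdot+tu)-p\|_1\le Cdt$ for small $t$. By Fatou's lemma, the conditional density of $\langle u,X\rangle$, given the projection of $X$ on $u^\perp$, has expected total variation at most $Cd$.

Condition on the projections of $X_1,X_2,X_3$ on $u^\perp$. By (F5) and independence, the conditional Fisher information of $\langle u,S_3\rangle$ has expectation at most $Cd^2$. Integration by parts and Cauchy–Schwarz then give
$$|\mathbb E\,\partial_uf(S_3)|\le Cd\,\big(\mathbb Ef(S_3)^2\big)^{1/2}.$$
By (1) and duality, $\mathbb E\langle u,\xi_3\rangle^2\le Cd^2$. Sum over an orthonormal basis. ∎

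**Lemma B.2.** One can construct, jointly with $X$, a random vector $Y$ and a random matrix $\tau$ such that
$$\mathbb E[Yf(X)]=\mathbb E[\tau\nabla f(X)]\ \text{ for all }f\in C^1,\qquad \mathbb E\tau=I,\qquad\|\tau\|_{\rm op}\le3\psi,$$
and $Y$ is $3\sqrt\psi$-sub-Gaussian.

*Proof.* Let $O=X+\sqrt\psi\,G$ with $G$ independent of $X$. By (F4), conditionally on $O$ we can write $X=T(G_1)$, where $G_1$ is standard Gaussian and $T$ is a $\sqrt\psi$-Lipschitz map depending on $O$.

Let $G_2=UG_1+\sqrt{1-U^2}\,G_3$, where $U$ is uniform on $[0,1]$ and $G_3$ is a further independent Gaussian. The Gaussian covariance identity states that $\operatorname{Cov}(g(G_1),h(G_1))=\mathbb E\langle\nabla g(G_2),\nabla h(G_1)\rangle$ for Lipschitz $g,h$. Put
$$Y_0=X-\mathbb E[X\mid O],\qquad\tau_0=DT(G_2)\,DT(G_1)^\top .$$
Applying the identity to the coordinates of $T$ and to $f\circ T$ gives
$$\mathbb E[Y_0f(X)\mid O]=\mathbb E[\tau_0\nabla f(X)\mid O].$$
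Clearly $\|\tau_0\|_{\rm op}\le\psi$, and $Y_0$ is $\sqrt\psi$-sub-Gaussian by Gaussian concentration. Taking $f$ linear shows that $A_O:=\operatorname{Cov}(X\mid O)=\mathbb E[\tau_0\mid O]$, so $A_O\preceq\psi I$.

We claim that $A=\mathbb EA_O\succeq I/3$. For a unit vector $u$, the function $g(o)=\mathbb E[\langle u,X\rangle\mid O=o]$ has gradient $A_ou/\psi$. Poincaré constants are subadditive under convolution, so by (F1) the constant of $O$ is at most $2\psi$. Thus
$$\operatorname{Var}g(O)\le\frac2\psi\,\mathbb E|A_Ou|^2\le2u^\top Au .$$
Since $1=u^\top Au+\operatorname{Var}g(O)$, the claim follows. Take $Y=A^{-1}Y_0$ and $\tau=A^{-1}\tau_0$. ∎

**Proof of part (a).** Take i.i.d. triples $(X_i,Y_i,\tau_i)$ as in Lemma B.2. Set aside three summands, whose sum has score $\xi_3$. From the others form $\ell$ disjoint blocks of size $M=\lfloor(n-3)/\ell\rfloor\ge n/(2\ell)$. Let $\bar Y_j$ and $\bar\tau_j$ be the averages over block $j$, and define
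$$\Pi_0=I,\qquad\Pi_j=\Pi_{j-1}(I-\bar\tau_j).$$
Since $M\ge\ell^4/2$, (F8) gives $\mathbb E\|I-\bar\tau_j\|_{\rm op}^2\le1/4$. By independence, $\mathbb E\|\Pi_j\|_{\rm op}^2\le4^{-j}$.

The matrix $\Pi_{j-1}$ does not depend on block $j$. Apply Lemma B.2 to each member of that block, conditionally on all other triples, and average:
$$\mathbb E[\Pi_{j-1}\bar Y_j\,f(S_n)]=\mathbb E[(\Pi_{j-1}-\Pi_j)\nabla f(S_n)].$$
Likewise, (1) for the three reserved summands gives $\mathbb E[\Pi_\ell\,\xi_3\,f(S_n)]=\mathbb E[\Pi_\ell\nabla f(S_n)]$. These identities telescope. Comparing their sum with (1), we obtain
$$\xi_n=\mathbb E\Big[\sum_{j=1}^{\ell}\Pi_{j-1}\bar Y_j+\Pi_\ell\,\xi_3\ \Big|\ S_n\Big].\tag{2}$$

Given $\Pi_{j-1}$, the vector $\Pi_{j-1}\bar Y_j$ is $3\|\Pi_{j-1}\|_{\rm op}\sqrt{\psi/M}$-sub-Gaussian, and $\sqrt{\psi/M}\le\sqrt2\,\ell/\sqrt n$. By (F6), for every seminorm and every unit vector $u$,
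$$\mathbb E\|\Pi_{j-1}\bar Y_j\|\le\frac{C2^{-j}\ell}{\sqrt n}\,\mathbb E\|G\|,\qquad\big(\mathbb E\langle u,\Pi_{j-1}\bar Y_j\rangle^2\big)^{1/2}\le\frac{C2^{-j}\ell}{\sqrt n}.$$
By Lemma B.1, the last term of (2) satisfies $\mathbb E|\Pi_\ell\xi_3|^2\le Cd^34^{-\ell}\le1/n$. Every seminorm obeys $\|x\|\le\sqrt{\pi/2}\,|x|\,\mathbb E\|G\|$. Both claims now follow from (2), Jensen's inequality and the triangle inequality. ∎

**Proof of part (b).**

*Step 1: The score is nearly linear.* Fix a unit vector $u$. By (F1), $|\mathbb E[\langle u,X\rangle g(X)]|\le(\psi\,\mathbb E|\nabla g(X)|^2)^{1/2}$. The Riesz theorem gives a vector field $\chi$ with $\mathbb E|\chi(X)|^2\le\psi$ and
$$\mathbb E[\langle u,X\rangle g(X)]=\mathbb E\langle\chi(X),\nabla g(X)\rangle\qquad\text{for all }g\in C^1.$$
Taking $g$ linear shows that $\mathbb E\chi(X)=u$.

Let $\bar\chi$ be the average of $\chi(X_i)$ over the first $n/2$ summands, and let $\xi''$ be the score of the sum of the other $n/2$. By exchangeability and (1),
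$$\mathbb E\big[\langle u,\xi_n-S_n/n\rangle f(S_n)\big]=\mathbb E\langle u-\bar\chi,\nabla f(S_n)\rangle=\mathbb E\big[\langle u-\bar\chi,\xi''\rangle f(S_n)\big].$$
Since $\bar\chi$ and $\xi''$ are independent, part (a) gives $\mathbb E\langle u-\bar\chi,\xi''\rangle^2\le(2\psi/n)(2\kappa^2/n)$. Using duality and summing over a basis,
$$\mathbb E|\xi_n-S_n/n|^2\le4d\psi\kappa^2/n^2.\tag{3}$$

*Step 2: The upper bound.* Let $S,S'$ be the two half-sums of a group, with scores $\xi,\xi'$. Put $\bar S=S+S'$ and $T=S-S'$. Given $\bar S$, the density of $S$ is proportional to $q_n(s)q_n(\bar S-s)$. So $\hat\Sigma=\mathbb E[TT^\top\mid\bar S]/(2n)$. This matrix is almost surely positive definite and has mean $I$.

Apply (1) to the coordinates of $g(\bar S)T$, once in $S$ and once in $S'$, and subtract. The terms containing $\nabla g$ cancel, and we obtain $\mathbb E[T(\xi-\xi')^\top\mid\bar S]=2I$. With $W=(\xi-S/n)-(\xi'-S'/n)$, this reads
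$$\mathbb E[TW^\top\mid\bar S]=2(I-\hat\Sigma).$$
Given $\bar S$, the coordinates of $(2n\hat\Sigma)^{-1/2}T$ are orthonormal in $L^2$. Bessel's inequality gives
$$\frac2n\operatorname{tr}\big(\hat\Sigma^{-1}(I-\hat\Sigma)^2\big)\le\mathbb E[|W|^2\mid\bar S].$$
Let $B'=\hat\Sigma^{-1}(I-\hat\Sigma)^2=\hat\Sigma^{-1}-2I+\hat\Sigma$. Then $B'\succeq0$ and $\hat\Sigma^{-1}\preceq2I+B'$. By (3), $\mathbb E\operatorname{tr}B'\le Cd\ell^3/n$. Let $B$ be the average of $B'$ over the groups. By Markov's inequality, the upper bound holds with probability at least $0.9$.

*Step 3: The lower bound.* We have $\hat\Sigma^{-1}\succeq(I+\hat\Sigma)^{-1}$. The right side lies between $0$ and $I$, and its mean is $\succeq I/2$ because matrix inversion is operator convex. By (F8), $\hat J\succeq I/4$ with probability at least $0.99$. ∎

### B.3 Proofs of Theorems 3.2 and 3.3

We analyze the phases as if rounds never ran out. Truncation at $N_1$ can only lower the regret.

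**Lemma B.3 (Soundness).** Fix any logged actions. With probability at least $1-\delta/2$, every measurement and every call to $\mathtt{Fit}$ attains its stated accuracy, and for all $j$,
$$a^*\in\mathcal K_j\subset\{\Delta\le\varepsilon_j\}.\tag{4}$$
An audit takes $\tilde O(dL/\varepsilon^2)$ rounds, and phase $j$ takes $\tilde O(d^2/\varepsilon_j^2)$ rounds.

*Proof.* Each level of Step 3 takes $\tilde O(4^s/b_s^2)=\tilde O(d/\varepsilon^2)$ rounds. The round counts follow.

A measurement misses its accuracy with probability at most $e^{-\ell}$. In $\mathtt{Fit}$, for $x\in\mathcal W$, the variable $(0,x)^\top Q^{-1}(1,a_t)$ is bounded by $2(d+1)$ and has second moment at most $4(d+1)$. Its product with $y_t$ has mean $\langle\theta,x\rangle$. By Bernstein's inequality and a union bound, $|\langle\tilde\theta-\theta,x\rangle|\le\eta$ on all of $\mathcal N$, except with probability $e^{-\ell}$.

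Suppose that (4) holds in the current phase, and drop the index $j$. Then $\|\theta\|_{\mathcal K}\le\varepsilon$, so every candidate has an error $z=\theta'-\theta$ with $\|z\|_{\mathcal K}\le3\varepsilon$. Splitting dyadically,
$$\mathbb E_\lambda\langle z,x\rangle^2\le\frac{\gamma^2}4+\gamma^2\sum_{s=0}^{\bar s}4^s\,\lambda\big(|\langle z,x\rangle|\ge b_s\big).$$
There are at most $\ell$ levels. So if $\mathbb E_\lambda\langle z,x\rangle^2>\gamma^2$, some level has $\lambda(|\langle z,x\rangle|\ge b_s)\ge4^{-s}/(2\ell)$. Except with probability $e^{-\ell}$, such a point is drawn at that level, and the candidate is then rejected.

In total there are at most $Cd\ell^5$ measurements, fits and candidates. Hence, with probability at least $1-\delta/2$, none of these exceptions occurs.

On this event, let $\theta'$ pass. The design property gives $|\langle z,x\rangle|\le\sqrt d\,\gamma=\varepsilon/16$ on $\mathcal W'$. Also $|\langle z,y\rangle|\le3\varepsilon/32$ on $\mathcal N$. Since $\mathcal W$ is symmetric and convex, $\mathcal W\subset\mathcal N+2\mathcal W'$. Therefore $\|z\|_{\mathcal K}\le\varepsilon/4$.

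The estimate in line 3 also has error at most $\varepsilon/4$, because its error $z$ satisfies $\|z\|_{\mathcal K}\le\varepsilon/8+\frac12\|z\|_{\mathcal K}$. In either case line 4 keeps $a^*$, and it keeps only actions with $\Delta\le\varepsilon/2$. This proves (4) by induction. ∎

In the next two lemmas, $\mathcal D_0$ comes from $\rho_k$, and we work in coordinates where $\rho_k$ is isotropic.

**Lemma B.4 (Width).** If $\mathcal K\subset\{\Delta\le\varepsilon\}$, then $\mathbb E\|G\|_{\mathcal K}\le C\ell^2(d+k\varepsilon)$.

*Proof.* Let $\mathcal K_*=\{\Delta\le d/k\}$, and let $X\sim\rho_k$ have density $p$. For $a\in\mathcal K_*$ and $x\in\mathcal A$,
$$p\big(\tfrac{x+a}2\big)=\sqrt{p(x)p(a)}\ge e^{-d/2}p(x).$$
So $(X+a)/2$ has density at most $(2\sqrt e)^dp$. Since $\mathbb EX=0$, Jensen's inequality gives
$$\tfrac12|\langle u,a\rangle|\le\big(\mathbb E|\langle u,(X+a)/2\rangle|^d\big)^{1/d}\le2\sqrt e\,\|u\|_Z.$$
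Thus $\|u\|_{\mathcal K_*}\le14\|u\|_Z$. Shrinking $\mathcal K$ toward $a^*$ by the factor $\max(1,k\varepsilon/d)$ maps it into $\mathcal K_*$. Now apply (F2). ∎

**Lemma B.5 (Cost of a phase).** Condition on the history before phase $j$, and assume (4). Outside an event of probability $2^{-\ell}$, if all its measurements and fits are accurate, the phase takes
$$\tilde O\left(\frac d{\varepsilon_j^2}\Big(1+\frac d{N_0}+\frac{d^3}{k^2\varepsilon_j^2N_0}\Big)\right)\text{ rounds}.$$

*Proof.* Drop the index $j$. Let $w=\mathbb E\|G\|_{\mathcal K}$, which is the Gaussian width of $\mathcal W$, and let $t_*=k\sqrt n\,\zeta/(13\kappa)$. Let $L_*\ge1$ be the least power of two that is at least $C(w^2/t_*^2+d\ell^3/n)$, with $C\ge1$ large. By Lemma B.4,
$$L_*=\tilde O\Big(1+\frac d{N_0}+\frac{d^3}{k^2\varepsilon^2N_0}\Big).$$
If $L_*>d$, the worst-case count in Lemma B.3 proves the claim. So assume $L_*\le d$.

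Consider one oracle output $(\hat v,\hat J)$ and its audit at $L=L_*$. Put $\omega=\hat v/k-\theta$. The oracle uses fresh data, so $\hat v$ and $\hat J$ are independent of each other and of $\mathcal K$. We bound four failure probabilities in turn.

1. The conclusion of Theorem 3.1(b) fails with probability at most $0.11$. Suppose it holds. By (F7), split $\mathcal W$ into $\exp(Cw^2/t_*^2)$ pieces of Euclidean diameter at most $t_*$. The image of a piece under $B^{1/2}$ has width at most $t_*\sqrt{\operatorname{tr}B}$. So each piece splits further into $\exp(C\operatorname{tr}B)$ pieces of $\|\cdot\|_B$-diameter at most $t_*$. We obtain at most $2^{L_*}$ pieces, each of $\|\cdot\|_{\hat J}$-diameter at most $2t_*$. Hence $t\le2t_*$. Since $\hat J\succeq I/4$, every $x\in\mathcal W'$ has $|x|\le4t_*$.

2. The design $\lambda$ depends only on $\mathcal K$ and $\hat J$. By Theorem 3.1(a), the conditional expectation of $\mathbb E_\lambda\langle\omega,x\rangle^2$ is at most $16\kappa^2t_*^2/(k^2n)\le\zeta^2/10$. So $\mathbb E_\lambda\langle\omega,x\rangle^2\le\zeta^2$, except with probability $0.1$.

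3. From $L_*\le d$ we get $w\le\sqrt d\,t_*$. Theorem 3.1(a) then gives $\mathbb E\|\omega\|_{\mathcal K}\le\sqrt d\,\zeta/13\le\varepsilon/640$. So $\|\omega\|_{\mathcal K}\le\varepsilon/64$, except with probability $0.1$. In that case $\|\hat v/k\|_{\mathcal K}\le2\varepsilon$, and some candidate is within $\zeta$ of $\hat v/k$ in $\|\cdot\|_{\mathcal K}$. Its error $z$ satisfies $\|z\|_{\mathcal K}\le\varepsilon/32$ and $\mathbb E_\lambda\langle z,x\rangle^2\le4\zeta^2$.

4. By Markov's inequality, the probability that some point drawn at some level $s$ has $|\langle z,x\rangle|>b_s/4$ is at most
$$\sum_s2\ell^24^s\cdot\frac{64\zeta^2}{b_s^2}\le\frac{512}{\ell}\le0.1 .$$

With probability at least $1/2$, none of the four failures occurs. Accurate measurements then make the candidate pass. These events are independent across the $\ell$ oracle outputs. So, except with probability $2^{-\ell}$, the phase ends at some $L\le L_*$, after $\tilde O(dL_*/\varepsilon^2)$ rounds. ∎

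**Proof of Theorem 3.2.** Work on the event of Lemma B.3. If all phases finish, then $\Delta(\hat a)\le R/N_1$. If the rounds run out in phase $j$, then $N_1=\tilde O(d^2/\varepsilon_j^2)$, so $\Delta(\hat a)\le\varepsilon_j=\tilde O(d/\sqrt{N_1})$. This proves the first claim.

For the second, let $\omega_i=\hat v_i/k-\theta$ and $\beta=C\ell^3d/(k\sqrt n)$. By Theorem 3.1(a), Lemma B.4 and Markov's inequality, each $i$ satisfies $\|\omega_i\|_{\mathcal K_*}\le\beta$ with probability at least $0.9$. So a strict majority do, except with probability $\delta/4$.

Since $n\ge\ell^7$, we have $\beta\le d/(2k)$. For $i$ in the majority and any $a\in\mathcal A$, shrinking $a$ toward $a^*$ gives
$$|\langle\omega_i,a-a^*\rangle|\le\beta\max\big(1,k\Delta(a)/d\big)\le\beta+\Delta(a)/2 .$$
The objective that defines $\hat a$, divided by $k$, is therefore at most $\beta$ at $a^*$. Taking $a'=a^*$ shows that it is at least $\Delta(a)/2-\beta$ at any $a\in\mathcal K$. Hence $\Delta(\hat a)\le4\beta=\tilde O(d/(k\sqrt{N_0}))$. ∎

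**Proof of Theorem 3.3.** Let $\bar\varepsilon=R/N_1$, so that $d^2/\bar\varepsilon^2\le N_1$. By (4), each round of phase $j$ costs at most $\varepsilon_j$. By Lemma B.3, the phases cost $\tilde O(d^2/\bar\varepsilon)=\tilde O(R)$ in total. The remaining rounds cost at most $N_1\bar\varepsilon=R$. This proves the first claim.

Now let the data come from $\rho_k$, and put $\varepsilon_*=d/(k\sqrt{N_0})$. If $\varepsilon_*\ge\bar\varepsilon$, the second claim follows from the first. Otherwise, Lemma B.5 applies to all phases outside an event of probability $\ell2^{-\ell}\le\delta/4$. Together with the bound on $\Delta(\hat a)$, it gives
$$\text{Regret}(N_1)=\tilde O\left(\frac d{\bar\varepsilon}\Big(1+\frac d{N_0}\Big)+\frac{d^2\varepsilon_*^2}{\bar\varepsilon^3}+N_1\varepsilon_*\right).$$
The middle term is at most $d^2\varepsilon_*/\bar\varepsilon^2\le N_1\varepsilon_*$. ∎

## C Missing Proofs of Examples

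**Proof of Corollary 4.1.** If $N_0\ge\ell^{11}$, take the smaller of the two bounds in each of Theorems 3.2 and 3.3. If $N_0<\ell^{11}$, the worst-case bound $\tilde O(d\sqrt{N_1})$ is already $\tilde O(d\sqrt{N_1}/N_0)$. The failure event adds at most $1$ to the expected regret. ∎

**Proof of Corollary 4.2.** The mean return $r$ is an affine function of $(a_1,\dots,a_H)$, so the problem is a linear bandit with $d=mH$. The expert's densities telescope along a trajectory:
$$\prod_he^{k(Q_h(x_h,a_h)-V_h(x_h))}=e^{k(r(a_1,\dots,a_H)-V_1(x_1))}.$$
Its action sequence therefore has law $\rho_k$. Apply Corollary 4.1 with $N_0\ge d$ and $k^2N_0\ge d^2N_1$. ∎

## D Missing Proofs in Section 5

Throughout, $\varepsilon=20R/N_1\le1/100$. Sections D.1 and D.2 prove the bound
$$\mathbb E\,\text{Regret}(N_1)\ge c\,\frac{d^2N_1}{NR}\tag{5}$$
in two cases:

- **Case I:** $k=\infty$, $N_0$ is arbitrary, and $N=1$. This is Theorem 5.1.
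- **Case II:** $dN_1/R\le k<\infty$ and $N=N_0\le cd/\log d$.

### D.1 Hard Instance

Let
$$m=d-1,\qquad\alpha=\frac1{400\sqrt N},\qquad L=\frac{m\alpha^2}{200},\qquad M=\lfloor e^L\rfloor .$$
Our assumptions ensure that $L\ge C_1\log d$ for an absolute constant $C_1$ as large as we need. Let $\nu=N(0,I_m/m)$.

**Spikes.** Choose $x_1,\dots,x_M\in\mathbb R^m$ with two properties:

- **(P1)** $1/2\le|x_i|\le2$ for all $i$.
- **(P2)** Their empirical distribution is within $0.1\,e^{-L/4}$ of $\nu$ on every set $\{q>0\}$, where $q$ is a polynomial of degree at most two.

Independent draws from $\nu$ have both properties with positive probability. Indeed, (P1) fails with probability at most $2Me^{-m/4}$. The sets in (P2) have VC dimension at most $d^2$, so the expected uniform deviation is at most $Cd/\sqrt M$ (Vershynin, 2018, Section 8.3).

**Actions.** Let $\mathcal P$ be the convex hull of the $x_i$ and the centered ball of radius $\alpha$. Put
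$$\mathcal A=\{(s,w):0\le s\le1,\ w\in s\mathcal P\},\qquad\mathcal C=\{(s,w):0\le s\le1,\ |w|\le\alpha s\}\subset\mathcal A .$$

**Rewards.** For $z\in\mathbb R^m$, let $r_z(s,w)=\frac12+\varepsilon(\langle z,w\rangle-s)$. Call $z$ *benign* if $|\langle z,y\rangle|\le1/2$ for all $y\in\mathcal P$. For benign $z$, the environment is valid, the origin is the unique optimal action, and $\Delta(s,w)\ge\varepsilon s/2$.

A uniformly random unit vector $u\in\mathbb R^m$ satisfies the cap bound $\mathbb P(u_1\ge t)\le e^{-mt^2/2}$. Hence every rotation-invariant random vector $z$ satisfies
$$\mathbb P\Big(|z|\le\frac1{2\alpha}\text{ and }z\text{ is not benign}\Big)\le2Me^{-m\alpha^2/8}\le0.01.\tag{6}$$

### D.2 Proof of (5)

Write the online actions as $(s_t,w_t)$. Let $T=mL/(16000\,\varepsilon^2)$, which is at most $N_1/80$, and let $E=\{\sum_ts_t\le T\}$. For benign $z$, the regret on $E^c$ is at least $\varepsilon T/2$, which has the order of (5). It therefore suffices to find a benign $z$ for which $\mathbb P(E^c)\ge1/2$ on data from $\rho_k$.

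**Step 1: A Safe Algorithm Explores under a Gaussian Prior.**

**Lemma D.1.** Fix a benign $z_0$ and a sequence of logged actions, at most $m$ of which differ from the origin. Let all rewards be generated by $r_z$, where $z=z_0+10x$ and $x\sim\nu$. Then every $R$-safe algorithm has $\mathbb P(E)\le0.3$.

*Proof.* First take $x=x_i$. By (P1), $|\langle z,y\rangle|\le40.5$ on $\mathcal P$, so the environment is valid. Also $\langle z,x_i\rangle\ge2$. Thus the action $(1,x_i)$ earns at least $\frac12+\varepsilon$, while $(s,w)$ earns at most $\frac12+40\varepsilon s$. On $E$, the regret is at least $\varepsilon(N_1-40T)\ge10R$. Safety gives
$$\mathbb P_{x_i}(E)\le0.1\qquad\text{for every } i.\tag{7}$$

Now let $x\sim\nu$. Stop the interaction just before a play that would make $\sum_ts_t$ exceed $T$. Let $\mathcal H$ be the resulting transcript, including the logged rewards and the algorithm's randomness. It determines whether $E$ occurs. Let $\bar Q$ be its law, and let $\Lambda_{\mathcal H}(x)$ be the density, with respect to $\bar Q$, of its law given $x$. For fixed $\mathcal H$, the function $\log\Lambda_{\mathcal H}$ is a polynomial in $x$ of degree at most two.

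The posterior of $z$ is always Gaussian, with covariance at most $(100/m)I$. So an observation at $(s,w)$ carries at most $50\varepsilon^2|w|^2/m\le200\varepsilon^2s/m$ nats. Under the joint law of $(x,\mathcal H)$,
$$\mathbb E\log\Lambda_{\mathcal H}(x)=I(x;\mathcal H)\le200\varepsilon^2(T+m)/m\le L/80+1 .$$
The negative part of $\log\Lambda_{\mathcal H}(x)$ has mean at most $1$. With $K=e^{L/4}$, Markov's inequality gives $\mathbb P(\Lambda_{\mathcal H}(x)>K)\le0.1$.

Integrating (P2) over the level sets of $\Lambda_{\mathcal H}$ gives, for every $\mathcal H$,
$$\frac1M\sum_i\Lambda_{\mathcal H}(x_i)\ge\int\min(\Lambda_{\mathcal H},K)\,d\nu-0.1 .$$
Multiply by the indicator of $E$ and integrate against $\bar Q$. This yields
$$\frac1M\sum_i\mathbb P_{x_i}(E)\ge\bar Q(E)-\mathbb P(\Lambda_{\mathcal H}(x)>K)-0.1 .$$
By (7), $\bar Q(E)\le0.3$. ∎

**Step 2: Case I.** Apply Lemma D.1 with $z_0=0$ and with every logged action at the origin. We have $|z|\le20$ with probability at least $0.99$, so by (6), $z$ is benign with probability at least $0.98$. For benign $z$, this log is exactly what $\rho_\infty$ produces. Since $\mathbb P(z\text{ is benign and }E^c)\ge0.68$, some benign $z$ has $\mathbb P(E^c)\ge1/2$. This proves Theorem 5.1. ∎

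**Step 3: A Boltzmann Expert Rarely Visits the Spikes.** Assume Case II, so that $k\varepsilon\ge4d$. Let $\rho_z^{\mathcal A}$ and $\rho_z^{\mathcal C}$ be the Boltzmann laws of $r_z$ on $\mathcal A$ and on $\mathcal C$.

**Lemma D.2.** If $|z|\le1/(2\alpha)$, then $k\varepsilon\,\mathbb Es\le2d$ under $\rho_z^{\mathcal C}$. If $z$ is benign, then $\rho_z^{\mathcal A}$ and $\rho_z^{\mathcal C}$ are within $2/m^2$ in total variation.

*Proof.* Let $g=s-\langle z,w\rangle$, so that $e^{kr_z}\propto e^{-k\varepsilon g}$. Let $\mathcal A_\infty$ and $\mathcal C_\infty$ be the infinite cones obtained by dropping the constraint $s\le1$. On $\mathcal C_\infty$ we have $s\le2g$.

Under the Boltzmann law on $\mathcal C_\infty$, conditionally on the ray, $k\varepsilon g$ has the Gamma distribution with shape $d$. Restricting to $\mathcal C$ truncates it from above. So $k\varepsilon\,\mathbb Es\le2d$ on both sets. This proves the first claim. By Markov's inequality, it also shows that $\mathcal C$ carries at least half the mass of $\mathcal C_\infty$.

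Now let $z$ be benign. Rescale $w$ to $w/\alpha$, and apply the Lorentz transformation with velocity $\alpha z$. This is a linear map $(s,w)\mapsto(s',w')$ with
$$s'=\frac{g}{\sqrt{1-\alpha^2|z|^2}},\qquad s'^2-|w'|^2=s^2-\frac{|w|^2}{\alpha^2}.$$
It sends $\mathcal C_\infty$ onto $\{|w'|\le s'\}$. It sends $(1,x_i)$ to a point with $s'\ge1/2$ and $|w'|/s'\le5/\alpha$.

At $s'=1$, the section of the image of $\mathcal C_\infty$ is the unit ball. The section of the image of $\mathcal A_\infty$ is the convex hull of that ball and $M$ points of norm at most $5/\alpha$. Let $V$ be the ratio of the second volume to the first. By Urysohn's inequality, $V^{1/m}$ is at most the spherical mean of the support function of the hull. The cap bound gives
$$V^{1/m}\le1+\frac{5M}{\alpha}e^{-m\alpha^2/50}\le1+\frac5\alpha e^{-3L},$$
so $V\le1+m^{-2}$.

The density $e^{-k\varepsilon g}$ depends only on $s'$. Hence the masses of $\mathcal A_\infty$ and $\mathcal C_\infty$ also have ratio $V$. It follows that $\rho_z^{\mathcal A}(\mathcal A\setminus\mathcal C)\le2/m^2$, and this probability equals the total variation distance. ∎

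**Step 4: Case II.** Let $Z(z)=\int_{\mathcal C}e^{k\varepsilon(\langle z,w\rangle-s)}\,ds\,dw$. In an auxiliary experiment, draw $z$ from the prior with density proportional to
$$\mathbb 1\{|z|\le1/(2\alpha)\}\ e^{-m|z|^2/200}\ Z(z)^N ,$$
and then draw $N$ logged actions $(s^{(j)},w^{(j)})$ from $\rho_z^{\mathcal C}$.

The factor $Z(z)^N$ cancels the normalization of the likelihood. So, given the logged actions, $z$ is distributed as $z_0+10x$ with $x\sim\nu$, conditioned on $|z|\le1/(2\alpha)$, where
$$z_0=\frac{100\,k\varepsilon}{m}\sum_{j=1}^Nw^{(j)} .$$

By Lemma D.2, $\mathbb E|z_0|\le400\alpha N$. Thus $|z_0|\le1/(4\alpha)$ except with probability $1600\alpha^2N=0.01$. Both $z_0$ and $z$ are rotation invariant, so (6) applies to each. In particular, with probability at least $0.98$, the vector $z_0$ is benign and has norm at most $1/(4\alpha)$.

For such $z_0$, the conditioning event contains $\{|x|\le2\}$, which has probability at least $0.99$. Lemma D.1 now gives $\mathbb P(E)\le0.02+0.01+0.3$ in the auxiliary experiment.

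Finally, $z$ is benign except with probability $0.01$. For benign $z$, replacing $\rho_z^{\mathcal C}$ by the true expert $\rho_z^{\mathcal A}$ changes probabilities by at most $2N/m^2\le0.01$. So with true Boltzmann data, $\mathbb P(z\text{ is benign and }E^c)\ge0.65$. This proves (5) in Case II. ∎

### D.3 Proof of Theorem 5.2

Note that $N_0\le N_1$ and $N_1\ge Cd^2$. We prove the other two terms by standard arguments and then combine the three.

**The term $dN_1/R$.** Let $\mathcal A=\{a\ge0:\sum_ia_i\le1\}$ and $s(a)=\sum_ia_i$. Put $r^{(0)}=\frac12-\varepsilon s$ and $r^{(i)}=r^{(0)}+2\varepsilon a_i$ for $1\le i\le d$. In all these environments, draw the logged actions from the Boltzmann law of $r^{(0)}$. Under that law, $a/s(a)$ is uniform on the probability simplex, so $\mathbb E|a|^2\le2/d$.

Let $T=d/(200\varepsilon^2)\le N_1/2$, and define $E$ and the stopped transcript as before. On $E$, the regret under $r^{(i)}$ is at least $\varepsilon N_1/2=10R$, so $\mathbb P_i(E)\le0.1$. The laws of the stopped transcript satisfy
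$$\frac1d\sum_{i=1}^d\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{2\varepsilon^2}{d}\Big(T+\frac{2N_0}{d}\Big)\le0.02,$$
where we used $N_0\le c(dN_1/R)^2$. By Pinsker's inequality, $\mathbb P_0(E)\le0.2$. The expected regret under $r^{(0)}$ is therefore at least $0.8\,\varepsilon T\ge cdN_1/R$.

**The term $dN_1/\sqrt{k^2N_0+N_1}$.** Let $\mathcal A=[-1,1]^d$ and $r_\sigma(a)=\frac12+\eta\langle\sigma,a\rangle$, where $\sigma\in\{\pm1\}^d$ and $\eta=\frac14(k^2N_0+N_1)^{-1/2}$. Under $\rho_k$ the coordinates are independent, and their means are at most $k\eta$ in absolute value.

Flipping one sign of $\sigma$ costs at most $2k^2\eta^2$ in KL divergence per logged action, and at most $2\eta^2$ per reward. The total is at most $1/4$, so the two transcript laws are within $1/2$ in total variation.

Since $\Delta(a)=\eta\sum_i(1-\sigma_ia_i)$, any action computed from the transcript has expected gap at least $\eta d/2$ on average over $\sigma$. Applied to $\hat a$, this is the claimed bound on the sub-optimality gap. Applied to each $a_t$, it gives regret at least $N_1\eta d/2$.

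**Combining the terms.** The remaining term, $d^2N_1/(RN_0)$, is given by (5) in Case II. Outside Case II it is dominated by another term:

- If $N_0>cd/\log d$, it is at most $C\log d$ times $dN_1/R$.
- If $k<dN_1/R$, then $k\le\sqrt{N_1}$, and
$$\frac{dN_1}{\sqrt{k^2N_0+N_1}}\ge d\sqrt{\frac{N_1}{2N_0}}\ge\frac{d^2N_1}{\sqrt2\,RN_0}.$$

Choosing, among the three action sets, the one with the largest applicable bound proves Theorem 5.2. ∎
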